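\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\Cp}{C_{\otimes}}
\newcommand{\Cc}{C_{\mathrm{coop}}}
\newcommand{\desc}{\operatorname{desc}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{State Estimation by Redundant Sensors over Multiple Access Channels: The Entropy Threshold when Noise Bounds Are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several sensors measure one linear plant, each with its own bounded noise. They report to an estimator over a multiple access channel (MAC) with finite input alphabets and no feedback. We ask when a single coder-estimator keeps the worst-case error bounded for every noise bound. We assume that all poles are strictly unstable, that the plant is observable from each sensor, and that each sensor can convey a bit without error. The task is then possible if the topological entropy is below a number $\Cp$, and impossible if it is above. Here $\Cp$ is the zero-error capacity of cooperative codes whose joint types are products. For a noiseless MAC it equals the ordinary sum capacity of independent users, although the problem involves no probability. For the binary adder channel it is exactly $3/2$. For a scalar additive MAC with bounded noise it has a single-letter max-min formula. If the noise bound is known, or the sensors share one measurement, the threshold is instead the zero-error capacity under full cooperation, which can be larger by an arbitrary factor.
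\end{abstract}

\section{Introduction}
Safety-critical plants are often watched by more than one sensor, and these sensors often share a communication medium. Redundancy then offers a second benefit. Sensors that see the same state can coordinate their transmissions and use the medium better than independent users could.

Zafzouf, Nair and Farokhi \cite{znf} quantified this benefit for worst-case estimation. In their model, the modes seen by both sensors play the role of a common message. Both encoders receive the \emph{same} noisy measurement of these modes. Physically separate sensors have separate noises, however, and one sensor need not know how noisy another is.

This raises two questions. How much cooperation survives when one design must work for every bound on the noises? Can the resulting limit be computed, given that zero-error capacity regions are unknown even for very simple channels?

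\subsection{Multiple Access Channels \& Cooperation}
Consider the binary adder channel (BAC), whose output is the integer sum of two input bits. Fully cooperating users can produce any ternary sequence, and so send $\log 3$ bits per use. Independent users can send a total of $3/2$ bits with vanishing average error probability \cite{ahlswede,liao}. No formula is known for what independent users can send with zero error.

Worst-case estimation is normally governed by zero-error quantities, so one would not expect the number $3/2$ to play any role. It turns out to be the exact threshold for our problem.

\subsection{Literature Overview}
For one sensor, the threshold on the topological entropy of the plant is the zero-error capacity \cite{shannon} of the channel \cite{ms,nair}. The closest work to ours is \cite{znf}. It treats two private plants and one common plant, and shows that, up to the boundary, bounded estimation is possible exactly when the entropy vector lies in the zero-error capacity region $\mathcal C_0$. A benefit of redundancy has also been found for regulation over a Gaussian MAC with feedback \cite{redundancy}. For a single encoder, unknown bounds on the initial state and disturbances are handled by zooming \cite{bl,ln}.

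In probabilistic models, time offsets between users are known to limit the use of correlation. See \cite{saffar} for correlated sources on Gaussian channels and \cite{yemini} for a cognitive MAC. Those works concern block codes with vanishing error probability. Here the clocks are synchronized, no error is allowed, and the decoding delay must stay bounded for each noise level.

We use several existing ideas. Zero-error capacity within a type is due to Csisz\'ar and K\"orner \cite{ck}, and its relation to coloring to Marton \cite{marton}. Gargano, K\"orner and Vaccaro \cite{gkv} showed how to chain blocks so that one code serves finitely many graphs. Simonyi \cite{simonyi} deduced that one message can serve finitely many decoders with different side information. Section~\ref{sec:stream} gives a causal construction of this kind for infinitely many decoders, using backward decoding \cite{wm}. We also use Cantor encoding of data into a plant \cite{sm}, exponential weights \cite{hw}, Gray codes of real numbers \cite{tsuiki}, and a multiscale embedding in the style of Assouad \cite{assouad}.

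\subsection{Overview of Main Result}
The plant and its $M$ sensors are
\begin{subequations}\label{eq:plant}
\begin{align}
x(k+1)&=Ax(k)+v(k)\in\mathbb R^d,\\
y^i(k)&=C^ix(k)+w^i(k),\quad i\in[1:M].
\end{align}
\end{subequations}
All poles are strictly unstable, so the topological entropy is $h=\log|\det A|$. Call a coder-estimator \emph{universal} if its error is uniformly bounded under every bound on $x(0)$, $v$ and the $w^i$.

Our contributions are as follows.

\textbf{(1)} We define a channel quantity $\Cp$ and prove that a universal scheme requires $h\le\Cp$. Conversely, $h<\Cp$ suffices if each pair $(C^i,A)$ is observable and each sensor can convey a bit without error (Theorem~\ref{th:main}). The observability condition holds for almost every choice of the matrices.

\textbf{(2)} We give a single-letter formula for $\Cp$ when the confusability graph is perfect (Theorem~\ref{th:formula}). This covers noiseless MACs and scalar additive MACs with bounded noise. For a noiseless MAC with output $f(S^1,\dots,S^M)$,
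\begin{equation}\label{eq:noiseless}
\Cp=\max_{S^1,\dots,S^M\text{ independent}}H\big(f(S^1,\dots,S^M)\big).
\end{equation}

\textbf{(3)} Under the assumptions in (1), the threshold rises to the cooperative zero-error capacity if the bound is known or the measurement is shared (Proposition~\ref{prop:coop}).

The mechanism is the following. An unstable plant reveals the digits of its trajectory one after another, and a noisier sensor learns each digit later. Unknown noise levels thus act as unknown lags, and no encoder can stay correlated with all lags of another. This forces independent inputs. The sensors nevertheless share the older digits. They use these to keep their inputs empirically independent for \emph{every} trajectory, and to resolve the ambiguities left by the channel.

\subsection{Structure of the Paper}
Section~\ref{sec:prelim} defines and evaluates $\Cp$. Section~\ref{sec:stream} constructs a code for users with unknown lags. Section~\ref{sec:est} proves the estimation theorem, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes.

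\subsection{Notation}
Logarithms are in base 2, $\|\cdot\|$ is the max-norm or its induced norm, and $[a:b]=\{a,\dots,b\}$. Hamming distance is written $\dist$, and $H_b$ is the binary entropy function. Random variables appear only in formulas and proofs, not in the model.

\section{Preliminaries on Zero-Error Codes}\label{sec:prelim}
\subsection{Confusability and Product Classes}
The MAC has finite input alphabets $\cS^1,\dots,\cS^M$, with product $\cS$. Its output is
\begin{equation}\label{eq:mac}
q(k)=f(s^1(k),\dots,s^M(k),z(k)),
\end{equation}
where each $z(k)$ is an arbitrary element of a fixed set. Two letters of $\cS$ are \emph{confusable} if they can produce the same output. Joining distinct confusable letters gives a graph $G$.

A word $u\in\cS^n$ is an $M\times n$ array whose row $u^i$ belongs to user $i$. Two words are confusable if they are confusable in every position. For a set $\cT$ of words, let $\alpha(\cT)$ be the largest size of a pairwise non-confusable subset. Let $\chi(\cT)$ be the least number of such subsets, or \emph{colors}, that partition $\cT$. The cooperative zero-error capacity is $\Cc=\sup_n n^{-1}\log\alpha(\cS^n)$.

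\begin{definition}
Partition $[1:n]$ into segments of sizes $n_\theta$, and prescribe a type (empirical distribution) $P_\theta$ on $\cS$ for each. The words having these types form a \emph{class} $\cT$. It is a \emph{product class} if each $P_\theta$ is the product of its $M$ marginals. Set
\[
\Cp:=\sup\{n^{-1}\log\alpha(\cT):\ \cT\subseteq\cS^n\text{ a product class}\}.
\]
\end{definition}

The same supremum over all classes equals $\Cc$, since there are only polynomially many types of each length.

For $0\le\eps\le1/2$, let $\cT^\eps$ be the set of words within distance $\eps n$ of $\cT$, and put $\eta(\eps):=H_b(\eps)+2\eps\log|\cS|$.

\begin{lemma}\label{lem:edit}
Every class $\cT\subseteq\cS^n$ satisfies
\begin{align}
\alpha(\cT^\eps)&\le2^{n\eta(\eps)}\alpha(\cT),\label{eq:alpha}\\
\chi(\cT^\eps)&\le2^{n\eta(\eps)}(1+\ln|\cT|)\,|\cT|/\alpha(\cT).\label{eq:chi}
\end{align}
\end{lemma}
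\begin{proof}
See Appendix~\ref{app:edit}.
\end{proof}

\subsection{A Single-Letter Formula}
For $S\sim P$, let $\Upsilon(P)$ be the minimum of $I(S;K)$ over random cliques $K$ of $G$ that contain $S$.

\begin{theorem}\label{th:formula}
We have $\Cp\le\max_P\Upsilon(P)$, where $P$ ranges over product distributions. Equality holds if $G$ is perfect. In particular, \eqref{eq:noiseless} holds for noiseless MACs. For the channel $q=g(s)+z$, with $g:\cS\to\mathbb R$ and $|z|\le\zeta$,
\begin{equation}\label{eq:additive}
\Cp=\max_{P\text{ product}}\ \min_{P_{Z|S}:\,|Z|\le\zeta}I(S;g(S)+Z).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:formula}.
\end{proof}

\section{Error-Free Streaming with Unknown Lags}\label{sec:stream}
\subsection{System Model}
Suppose that the users compute words $u_t\in\cS^n$ from a common stream of data \emph{blocks} $t=1,2,\dots$. They transmit in \emph{rounds} $\tau=1,2,\dots$, and user $i$ is $\ell^i$ rounds late. The channel input in round $\tau>\max_i\ell^i$ is then
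\[
u[\tau,\ell]:=\big(u^1_{\tau-\ell^1},\dots,u^M_{\tau-\ell^M}\big).
\]
Enumerate all lag vectors in $\mathbb Z_{\ge0}^M$ as $\ell_1,\ell_2,\dots$. For an interval $F$ of blocks, call round $\tau$ \emph{$(F,j)$-inner} if $\tau-\ell_j^i\in F$ for every $i$.

In the estimation problem, the sensors will disagree on a few data bits and their lags will occasionally change. The next definition makes room for both effects.

\begin{definition}
An \emph{$N$-lane stream code} applies a causal map, from data streams $\beta_t\in\{0,1\}^a$ to word streams $u_t\in\cS^n$, separately to $N$ parallel \emph{lanes}. It also produces \emph{checks} $\sigma_t$, each a function of the data in all lanes up to block $t$.

Fix an integer $\kappa$ and two $N$-lane data streams, with encodings $u$ and $u'$. An interval $F$ is \emph{$j$-matched} if, in every $(F,j)$-inner round $\tau$, the words $u[\tau,\ell_j]$ and $u'[\tau,\ell_j]$ are confusable in all but at most $\kappa$ lanes.
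\end{definition}

Subintervals of a $j$-matched interval are $j$-matched.

\subsection{One Code for All Lags}
\begin{theorem}\label{th:stream}
Let $0<R<\Cp$. There are integers $n$ and $a>nR$ such that the following holds for all $N,\kappa\ge1$. There exist an $N$-lane stream code, with checks of at most $M\kappa\log(N|\cS|^n)+2$ bits, and integers $T_1,T_2,\dots$ with this property. Suppose that two data streams and two integers $J,t^*\ge1$ satisfy:
\begin{itemize}
\item[i)] $\sigma_t=\sigma'_t$ for all $t\le t^*$;
\item[ii)] for some set $X$ of at most $J$ blocks, every interval in $[1:t^*]\setminus X$ is $j$-matched for some $j\le J$.
\end{itemize}
Then the two data streams agree for all $t\le t^*-2T_J$.
\end{theorem}

The checks use $O(\log N)$ bits per round, against $Nn$ channel uses for the lanes. Their cost is therefore negligible for large $N$.

\subsection{Proof of Theorem~\ref{th:stream}}
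\subsubsection{Shaping}
We first make most lagged words lie near a product class, for all lags and all data. A short description then removes the ambiguity of the channel. The code reserves $\rho$ \emph{parity} bits per block to carry such descriptions.

\begin{lemma}\label{lem:shape}
There are integers $n$, $a>nR$, $\rho\ge1$ and a causal map from streams $(\beta_t,\pi_t)\in\{0,1\}^a\times\{0,1\}^\rho$ to streams $u_t\in\cS^n$ with two properties.
\begin{itemize}
\item[a)] $(\beta_t,\pi_t)$ is a fixed function of $u_t$.
\item[b)] For each $j$ and all sufficiently large $T$ there is a map $\desc_j:(\cS^n)^T\to\{0,1\}^{\rho T}$ as follows. Let $u,u'$ be output streams with the same value of $\desc_j$ on an interval $F$ of $T$ blocks. If $t\in F$ and $u^i_t\ne u'^{\,i}_t$, then $\tau=t+\ell^i_j$ is $(F,j)$-inner, and $u[\tau,\ell_j]$ and $u'[\tau,\ell_j]$ are not confusable.
\end{itemize}
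\end{lemma}

\begin{proof}
Take a product class of length $n_0$ containing a code of rate $R_0>R$. For a multiple $n$ of $n_0$, enlarge its segments proportionally to get a product class $\cT$. Concatenating codewords shows that $\alpha(\cT)\ge2^{nR_0}$. Fix $0<\eps\le1/(2M)$ with
\begin{equation}\label{eq:eps}
\eta(M\eps)+2M\eps\log|\cS|<R_0-R.
\end{equation}

\emph{Misfits.} For $o\in\cS^n$ and $I\subseteq[1:M]$, let $o[I\leftarrow u]$ be $o$ with the rows in $I$ overwritten by those of $u$. Say that $u\in\cT$ \emph{misfits} $(o,I)$ if
\[
\dist(o[I\leftarrow u],\cT)>\dist(o,\cT)+\eps n.
\]
Let $\bar o\in\cT$ be nearest to $o$. By the triangle inequality, a misfit satisfies $\dist(\bar o[I\leftarrow u],\cT)>\eps n$.

Draw $u$ uniformly from $\cT$. The count of a letter $s$ in segment $\theta$ of $\bar o[I\leftarrow u]$ is hypergeometric. Because $P_\theta$ is a product, its mean is $n_\theta P_\theta(s)$. The distance to $\cT$ is half the sum of the absolute deviations of these counts, whose number does not depend on $n$. By Hoeffding's inequality \cite{hoeffding}, each deviates by $\eps'n$ or more with probability at most $2\exp(-2\eps'^2n)$. So for large $n$ the fraction of misfits is at most $2^{-cn}$, with $c>0$ independent of $n$, $o$ and $I$.

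Put $D_0=\lceil3c^{-1}\log|\cS|\rceil$, $D=\lceil2MD_0/\eps\rceil$ and $K=\lfloor\log(|\cT|/D)\rfloor$. Choose a uniformly random injection
\[
\varphi:\{0,1\}^K\times[1:D]\to\cT.
\]
Given a $K$-bit string and a pair $(o,I)$, the probability that at least $D_0$ of the string's $D$ images misfit is at most $2^D|\cS|^{-3n}$. There are at most $2^M|\cS|^{2n}$ such triples. For large $n$ we can thus fix $\varphi$ with fewer than $D_0$ misfits for every triple. The word $u_t$ will be one of the $D$ images of $(\beta_t,\pi_t)$, where $a+\rho=K$. This gives a).

\emph{Choosing the image.} Let $e_0>e_1>\cdots$ be the distinct entries of $\ell_j$. To build $u[\tau,\ell_j]$, start from $u_{\tau-e_0}$. For $\nu=1,2,\dots$, overwrite the rows of lag $e_\nu$ by those of $u_{\tau-e_\nu}$. If no step is a misfit, the result lies in $\cT^{M\eps}$.

Over all rounds, $u_t$ is the overwriting word in fewer than $M$ steps. The words it overwrites depend only on blocks before $t$. Call $t$ \emph{$j$-bad} if one of these steps is a misfit. Given the past, at most $MD_0\le\eps D/2$ of the available images make $t$ $j$-bad.

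Let $V_j(0)=0$ and
\[
V_j(t)=\frac{V_j(t-1)+2^{-j}}{1+\eps}\cdot
\begin{cases}2&\text{if $t$ is $j$-bad},\\1&\text{otherwise}.\end{cases}
\]
Select the image that minimizes $V(t)=\sum_jV_j(t)$, breaking ties in a fixed way. Averaging over the images gives
\[
V(t)\le(V(t-1)+1)\frac{1+\eps/2}{1+\eps}.
\]
Hence $V(t)\le1+2/\eps\le3/\eps$ for all $t$. If an interval of $T$ blocks contains $T'$ that are $j$-bad, then $V_j\ge2^{T'-j}(1+\eps)^{-T}$ at its end. Therefore
\[
T'\le2\eps T+j+\log(3/\eps).
\]
At most $MT'$ inner rounds have $u[\tau,\ell_j]\notin\cT^{M\eps}$.

\emph{Descriptions.} Let $n'=\lceil n\log|\cS|\rceil$ and $\rho_0=\lceil\log\chi(\cT^{M\eps})\rceil$. The description lists the first and the last $\max_i\ell^i_j$ words of $F$ verbatim. For each inner round it then gives a flag bit, followed by the color of $u[\tau,\ell_j]$ if that word is in $\cT^{M\eps}$, and by the word itself otherwise.

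For output streams, its length is at most $T(1+\rho_0+2M\eps n')$ plus a term independent of $T$. Set $\rho=\rho_0+2+\lceil2M\eps n'\rceil$. For large $T$ the description fits in $\rho T$ bits, and we pad it with zeros. On other arguments $\desc_j$ may be defined arbitrarily.

In the situation of b), block $t$ was not listed verbatim, so $\tau$ is inner. The two words of round $\tau$ differ, so they were recorded by a color. Distinct words of the same color are not confusable, which proves b).

Finally, \eqref{eq:chi} gives
\[
a=K-\rho\ge n\big(R_0-\eta(M\eps)-2M\eps\log|\cS|\big)-O(\log n).
\]
By \eqref{eq:eps}, this exceeds $nR$ for large $n$.
\end{proof}

\subsubsection{Codebook Generation}
The descriptions for a single lag vector already fill the parity bits. We superpose all of them, on separated time scales.

Set $T_0=1$. For $j\ge1$, cut the blocks into consecutive \emph{$j$-cells} of length $c_j$. Here $c_j$ is a multiple of $2^jT_{j-1}$ that is large enough for Lemma~\ref{lem:shape}b). Group $g_j$ consecutive cells into a \emph{$j$-chain}, and $g'_j$ consecutive chains into a \emph{$j$-frame}. A frame has length $T_j=c_jg_jg'_j$.

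In each lane, apply Lemma~\ref{lem:shape} with the parity bits
\begin{equation}\label{eq:parity}
\pi_t=\bigoplus_{j\ge1}\pi_{j,t}.
\end{equation}
On the first cell of a $j$-chain, $\pi_{j,t}=0$. On any other $j$-cell, the $\pi_{j,t}$ are the successive $\rho$-bit pieces of $\desc_j$ of the preceding cell in that lane. The sum has finitely many nonzero terms, since $c_j\to\infty$. It depends only on earlier words of the same lane.

We use the following fact about greedy coloring. Strings of length $g$ over an alphabet of size $Y$ can be labeled with $(gY)^e$ labels so that distinct strings at distance at most $e$ have different labels.

The \emph{summary} of a $j$-frame has two parts:
\begin{itemize}
\item the value of $\desc_j$ on the last cell of each chain, in each lane;
\item a label separating any two distinct $N$-lane contents of the frame that differ in at most $j$ chains.
\end{itemize}
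Its length is at most
\[
T_jN\rho/g_j+j\log\big(g'_j|\cS|^{nNc_jg_j}\big)+1.
\]
Take $g_j=2^{j+1}N\rho$, and then $g'_j$ so large that this length is at most $2^{-j}T_j$.

The check $\sigma_t$ contains a label separating any two distinct $N$-lane values of $u_t$ that differ in at most $M\kappa$ lanes. It also contains one summary bit. The summary of each $j$-frame occupies the blocks $t\equiv2^{j-1}\pmod{2^j}$ of the next $j$-frame. These residue classes are disjoint, and unused bits are zero. The checks have the stated length.

\subsubsection{Zero-Error Decoding}
Assume i) and ii). We show by induction that $u=u'$ on every $J$-frame whose successor lies in $[1:t^*]$. These frames cover all $t\le t^*-2T_J$, so Lemma~\ref{lem:shape}a) then proves the theorem.

Let $\mathcal F$ be such a frame, with $u=u'$ before it. By i), for each $j\le J$ the two streams give the same summary to every $j$-frame in $\mathcal F$.

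\emph{(1) A cell.} Suppose that a $j$-cell in $\mathcal F$ is $j$-matched and that its descriptions agree in all lanes. Fix a block $t$ in it. For each $i$, Lemma~\ref{lem:shape}b) shows that $u^i_t\neq u'^{\,i}_t$ in at most $\kappa$ lanes. So $u_t$ and $u'_t$ differ in at most $M\kappa$ lanes. Their labels agree, hence $u_t=u'_t$.

\emph{(2) A $j$-chain, backward.} Let $j\le J$. Suppose that a $j$-chain in $\mathcal F$ is $j$-matched, and that the terms $\pi_{j',t}$ with $j'>j$ agree on it. The summary and (1) give $u=u'$ on its last cell.

Whenever $u=u'$ on a cell, the parities $\pi_t$ agree there by Lemma~\ref{lem:shape}a). So do the terms with $j'<j$, which are functions of that cell alone. By \eqref{eq:parity}, the terms $\pi_{j,t}$ agree. Unless the cell is the first of the chain, they form the description of the preceding cell, to which (1) now applies. Thus $u=u'$ on the chain.

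\emph{(3) A $J$-chain, forward.} Let $\Gamma\subseteq\mathcal F$ be a $J$-chain disjoint from $X$. It is $j$-matched for some $j\le J$. Consider its $j$-chains in increasing order.

For $j'>j$, the current $j$-chain lies in one $j'$-cell. The terms $\pi_{j',t}$ on it are zero or are determined by the preceding cell of the same $j'$-chain. If $j'\le J$, that cell lies in the part of $\Gamma$ already treated. If $j'>J$, it precedes $\mathcal F$. In both cases the terms agree, so (2) applies. Hence $u=u'$ on $\Gamma$.

\emph{(4) The frame.} At most $J$ chains of $\mathcal F$ meet $X$. The label in the summary therefore forces $u=u'$ on $\mathcal F$. \hfill$\Box$

\section{Distributed State Estimation with Unknown Noise Bounds}\label{sec:est}
\subsection{Problem Formulation}
The sensors in \eqref{eq:plant} use the MAC \eqref{eq:mac} without feedback. The encoders and the estimator are deterministic maps
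\[
s^i(k)=\gamma^i(k,y^i(0:k)),\qquad\hat x(k)=\delta(k,q(0:k)).
\]
A \emph{$W$-run} is a choice of $x(0)$ and of all $v(k)$ and $w^i(k)$, each of norm at most $W$.

\begin{definition}
A coder-estimator is \emph{universal} if for every $W$ there is $E(W)<\infty$ such that $\|x(k)-\hat x(k)\|\le E(W)$ for all $k$, all $W$-runs and all channel noise sequences.
\end{definition}

We use the following assumptions.
\begin{itemize}
\item[\textbf{A1:}] Every eigenvalue of $A$ has modulus greater than one.
\item[\textbf{A2:}] Every pair $(C^i,A)$ is observable.
\item[\textbf{A3:}] For each $i$, some two non-confusable letters differ only in coordinate $i$.
\end{itemize}
Assumption A3 lets sensor $i$ send one error-free bit while the others hold fixed inputs. It is equivalent to $\mathcal C_0$ having nonempty interior, which the sufficient condition of \cite{znf} also requires.

\subsection{Main Result}
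\begin{theorem}\label{th:main}
Under A1, if a universal coder-estimator exists, then $h\le\Cp$. Under A1--A3, if $h<\Cp$, then a universal coder-estimator exists.
\end{theorem}

\begin{remark}
Necessity does not use A2. It therefore applies to the three plants of \cite{znf} when the two encoders measure the common plant with separate noises. Universality then requires $h_0+h_1+h_2\le\Cp$.
\end{remark}

\subsection{Proof of Theorem~\ref{th:main}}
We first eliminate the estimator.

\begin{lemma}\label{lem:dist}
Given encoders admit a universal estimator if and only if for every $W$ there is $E$ with this property: any two $W$-runs whose inputs are confusable on $[0:k]$ satisfy $\|x(k)-x'(k)\|\le E$.
\end{lemma}
\begin{proof}
Two such runs can produce the same estimate, which proves necessity. Conversely, given $q(0:k)$, find the least positive integer $W'$ for which some $W'$-run can produce it, and output the state of that run. If the true run is a $W$-run with $W$ a positive integer, then $W'\le W$. Both runs are then $W$-runs with confusable inputs.
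\end{proof}

\subsubsection{Necessity Proof}
\paragraph{Digits}
Take $b$ so large that $B=A^b$ has $\|B^{-1}\|\le1/8$. Let
\[
\cD=\{\mu\in\mathbb Z^d:\|B^{-1}\mu\|\le1/8\}.
\]
Rounding any point of $B[-\frac1{16},\frac1{16}]^d$ gives a point of $\cD$. Comparing volumes yields $\log|\cD|\ge bh-3d$.

For digits $\mu_1,\mu_2,\ldots\in\cD$, set $\xi=\sum_{t\ge1}B^{-t}\mu_t$. Let $\xi_t$ be the sum of the first $t$ terms, with $\xi_t=0$ for $t\le0$. Then
\begin{equation}\label{eq:tail}
\|B^t(\xi-\xi_t)\|\le1/7\qquad(t\ge0).
\end{equation}
If two digit sequences first differ at $t$, it follows that
\begin{equation}\label{eq:sep}
\|B^t(\xi-\xi')\|\ge1/2.
\end{equation}

Given lags $\ell^1,\dots,\ell^M$, consider the runs
\[
x(0)=\xi,\quad v=0,\quad y^i(k)=C^iA^k\xi_{\lfloor k/b\rfloor-\ell^i}.
\]
By \eqref{eq:tail}, they are all $W$-runs for one $W$, which depends on the lags. Draw the digits independently and uniformly, and write
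\[
U^e_k=(\mu_t:t\le\lfloor k/b\rfloor-e).
\]
The input $S^i_k(\ell)$ of sensor $i$ with lag $\ell$ is a function of $U^\ell_k$. It does not depend on the other lags.

\paragraph{Lags that force independence}
By a diagonal argument, there is a sequence of horizons $T\to\infty$ along which
\[
F^i_\ell(e)=\lim\frac1T\sum_{k<T}H\big(S^i_k(\ell)\mid U^e_k\big)
\]
exists for all $i,\ell,e$. This limit is bounded and nondecreasing in $e$. Fix $0<\eps\le1/4$. Set $\ell^1=0$, and successively choose $\ell^{i+1}\ge\ell^i$ so that
\begin{equation}\label{eq:flat}
F^i_{\ell^i}(e)-F^i_{\ell^i}(\ell^{i+1})<\eps/M\quad\text{for all }e.
\end{equation}

These lags determine $W$, and hence $E$ in Lemma~\ref{lem:dist}. By \eqref{eq:sep} and $\|A^{-k}\|\to0$, we can fix $e\ge\ell^M$ such that $U_k:=U^e_k$ satisfies
\begin{equation}\label{eq:decode}
\text{inputs confusable on }[0:k-1]\ \Longrightarrow\ U_k=U'_k.
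\end{equation}

Write $S^i_k=S^i_k(\ell^i)$ and $S_k=(S^1_k,\dots,S^M_k)$. Let $P_{k,u}$ be the law of $S_k$ given $U_k=u$, and $\tilde P_{k,u}$ the product of its marginals. The inputs $S_k^{i+1},\dots,S_k^M$ are functions of $U_k^{\ell^{i+1}}$. Hence
\begin{align*}
\mathbb E\,D(P_{k,U_k}\|\tilde P_{k,U_k})
&=\sum_{i<M}I(S^i_k;S^{i+1}_k,\dots,S^M_k\mid U_k)\\
&\le\sum_{i<M}\big[H(S^i_k|U_k)-H(S^i_k|U_k^{\ell^{i+1}})\big].
\end{align*}
By \eqref{eq:flat}, the average over $k<T$ is at most $\eps$ for large $T$ in our sequence. By the inequalities of Pinsker and Jensen, the corresponding average total variation distance is at most $\sqrt\eps$.

\paragraph{Extracting a code}
Fix such a $T$. The variables $S_0,\dots,S_{T-1}$ and $U_T$ depend only on the first $\lfloor T/b\rfloor$ digits, which we call a message. Consider lists of $N$ messages in which every message occurs equally often. Take $N$ such that all the numbers $N\Pr(U_k=u)\tilde P_{k,u}(s)$ are integers.

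From a list, form a word of length $NT$ with one segment for each pair $(k,u)$, $k<T$. This segment contains, in list order, the letters $S_k$ of the entries having $U_k=u$. Its length is $N\Pr(U_k=u)$ and its type is $P_{k,u}$. So the word lies in $\cT^{\sqrt\eps}$, where $\cT$ is the product class with types $\tilde P_{k,u}$.

Suppose that two lists give confusable words. We claim that corresponding entries have the same $U_k$ for all $k\le T$. This is trivial for $k=0$. If it holds up to $k-1$, then the letters $S_0,\dots,S_{k-1}$ of corresponding entries occupy the same positions. They are therefore confusable, and \eqref{eq:decode} gives the claim for $k$.

The list of values of $U_T$ can be any sequence of uniform type, and there are $2^{NH(U_T)-o(N)}$ of these. Choosing one list for each gives that many pairwise non-confusable words. By \eqref{eq:alpha}, letting $N\to\infty$,
\[
\frac{\lfloor T/b\rfloor-e}{T}\log|\cD|\le\Cp+\eta(\sqrt\eps).
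\]
Let $T\to\infty$, then $\eps\to0$, then $b\to\infty$. This gives $h\le\Cp$.

\subsubsection{Sufficiency Proof}
Fix $h<R<\Cp$. The next lemma replaces the plant by $m$ real numbers whose digits appear at a common rate.

\begin{lemma}\label{lem:embed}
There are integers $m,b\ge1$, a number $r>0$ with $rb\in\mathbb Z$ and $mr<R$, and a map $\Phi:\mathbb R^d\to[0,1)^m$ as follows. For each $K_1$ there is $K_2$ such that, for all $j\ge0$:
\begin{itemize}
\item[a)] if $\|A^{bj}(\xi-\xi')\|\le K_1$, then $\|\Phi(\xi)-\Phi(\xi')\|\le K_22^{-rbj}$;
\item[b)] if $\|\xi\|,\|\xi'\|\le K_1$ and $\|\Phi(\xi)-\Phi(\xi')\|\le K_12^{-rbj}$, then $\|A^{bj}(\xi-\xi')\|\le K_2$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:embed}.
\end{proof}

Below, ``bounded'' means bounded in terms of $W$, uniformly over time and over $W$-runs.

\paragraph{Parameters}
Use Theorem~\ref{th:stream} with $\kappa=2mM$. The tables defined below have a fixed length $L_0=O(\log N)$. Let $L$ be the least multiple of $b$ with
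\[
L\ge Nn+M(L_0+1),
\]
and put $p=rL$. Since $mr<a/n$, we can fix $N$ so large that $mp\le Na$, $p\ge4$ and $L\ge d$.

Round $\tau\ge1$ occupies the times $[\tau L:(\tau+1)L-1]$. It uses $Nn$ of them for the lanes. By A3, the rest suffice to give each sensor a private error-free link of $L_0+1$ bits per round.

\paragraph{Local estimates and lags}
Let
\[
\xi=x(0)+\sum_{k\ge0}A^{-k-1}v(k),\qquad\omega=\Phi(\xi).
\]
By A1, both $\xi$ and $x(k)-A^k\xi$ are bounded. By A2, a dead-beat observer gives sensor $i$ a vector $\bar x^i(\tau L)$ at bounded distance from $x(\tau L)$. Set $\omega^i(\tau)=\Phi(A^{-\tau L}\bar x^i(\tau L))$. Lemma~\ref{lem:embed}a) shows that $2^{p\tau}\|\omega^i(\tau)-\omega\|$ is bounded.

Sensor $i$ starts with lag $\ell^i(1)=0$. For $\tau\ge2$, its lag $\ell^i(\tau)$ is the least integer $\ell\ge\ell^i(\tau-1)$ such that
\begin{equation}\label{eq:lag}
\|\omega^i(\tau)-\omega^i(\tau-1)\|\le2^{-p(\tau-\ell)-\ell}.
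\end{equation}
This rule does not involve $W$. The right side equals $2^{-p\tau+(p-1)\ell}$, so there is an integer $\Lambda=\Lambda(W)$ for which $\ell=\Lambda$ always satisfies \eqref{eq:lag}. All lags are thus at most $\Lambda$.

In round $\tau$, the sensor \emph{visits} block $\tau-\ell^i(\tau)$. This index rises by at most one per round and tends to infinity. So each block $t\ge1$ has a last visit, after which the index exceeds $t$. Different rounds have different pairs (block, lag). If $\tau$ is the last visit to $t$, summing \eqref{eq:lag} over later rounds gives
\begin{equation}\label{eq:last}
\|\omega^i(\tau)-\omega\|\le\sum_{t'>t}\sum_{\ell\ge0}2^{-pt'-\ell}\le\tfrac14\,2^{-pt}.
\end{equation}

\paragraph{Digits}
For a point $\tilde\omega\in[0,1)^m$, let $\nu_t(\tilde\omega)=\lfloor2^{pt}\tilde\omega\rfloor$ be its \emph{index} at level $t$. The \emph{parent} of $\nu_t$ is $\nu_{t-1}=\lfloor2^{-p}\nu_t\rfloor$. Write each coordinate of $\nu_t$ in the reflected Gray code of length $pt$. The code of the parent is a prefix, and consecutive integers have codes that differ in one bit.

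Deal the $mp$ new bits at level $t$ to the $N$ lanes in a fixed way, padding with zeros. They form data block $t$. An index $\nu$ at level $t$ thus determines the data up to block $t$, and hence $N$ words $u_t(\nu)$ and a check $\sigma_t(\nu)$.

Call $\nu$ and $\nu'$ \emph{neighbors} if $\|\nu-\nu'\|\le1$. Their entire data histories then differ in at most $m$ bits. Since lanes are encoded separately,
\begin{equation}\label{eq:gray}
u_t(\nu)\text{ and }u_t(\nu')\text{ differ in at most $m$ lanes.}
\end{equation}

\paragraph{Transmission}
Suppose that sensor $i$ visits $t\ge1$ in round $\tau$, and let $\hat\nu=\nu_t(\omega^i(\tau))$. In each lane it sends row $i$ of $u_t(\hat\nu)$.

It also forms a \emph{table}. The table contains $\hat\nu\bmod3$ and one entry for each neighbor $\nu$ of $\hat\nu$, stored at address $\nu\bmod3$. The entry consists of $\sigma_t(\nu)$ and the parent of $\nu$ modulo 3. There are $3^m$ addresses, so the length is $L_0=O(\log N)$, as claimed. If $t<1$, the sensor uses fixed dummy values.

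The \emph{record} of the round is the increase of the lag, in unary with a terminating zero, followed by the table. Records are queued on the private link. The backlog never exceeds $\Lambda$ bits, so the record of round $\tau$ is delivered by the end of round $\tau+\Lambda$.

\paragraph{Error bound}
Take two $W$-runs with inputs confusable on $[0:k]$. Put $t^*=\lfloor k/L\rfloor-1-2\Lambda$. If $t^*<1$, then $k$ and both states are bounded, so assume $t^*\ge1$.

All rounds up to $t^*+2\Lambda$ end by time $k$. The two runs therefore have the same records, and the same lags, up to round $t^*+\Lambda$. Any visit to block $t$ occurs in a round of $[t:t+\Lambda]$. For $t\le t^*$, the last visits thus occur in the same rounds of the two runs and carry the same tables.

In the first run, let $\omega_*$ be the estimate of sensor 1 at its last visit to $t^*$. Let $u$ and $\sigma$ be the streams generated by $\omega_*$. Define $\omega'_*$, $u'$ and $\sigma'$ in the same way for the second run. By \eqref{eq:last}, the index used by any sensor at its last visit to $t\le t^*$ is a neighbor of $\nu_t(\omega_*)$, and likewise in the second run. We now verify the hypotheses of Theorem~\ref{th:stream}.

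For i), use the tables of sensor 1 at its last visits. The table for $t^*$ shows that $\nu_{t^*}(\omega_*)\equiv\nu_{t^*}(\omega'_*)\pmod3$. If this congruence holds at level $t$, both indices address the same entry of the table for $t$. Then $\sigma_t=\sigma'_t$, and the congruence holds at level $t-1$. Downward induction gives i).

For ii), let $X$ consist of the blocks $t\le t^*$ for which some lag increases in a round of $[t:t+\Lambda]$. There are at most $M\Lambda$ increases, so $|X|\le M\Lambda(\Lambda+1)$. Choose $J\ge M\Lambda(\Lambda+1)$ so that $\ell_1,\dots,\ell_J$ include all of $[0:\Lambda]^M$.

Let $F=[t_1:t_2]\subseteq[1:t^*]\setminus X$. On rounds $[t_1:t_2+\Lambda]$ the lag vector is a constant $\ell_j$ with $j\le J$. Each sensor visits each block of $F$ exactly once, so these visits are last visits. Consider an $(F,j)$-inner round $\tau$. By \eqref{eq:gray}, outside at most $2mM=\kappa$ lanes the words sent in the two runs are $u[\tau,\ell_j]$ and $u'[\tau,\ell_j]$. The words sent are confusable, so $F$ is $j$-matched.

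Put $t=t^*-2T_J$, so that $k-tL$ is bounded. If $t<1$, then $k$ and the states are again bounded. Otherwise Theorem~\ref{th:stream} gives $\nu_t(\omega_*)=\nu_t(\omega'_*)$, and \eqref{eq:last} gives $\|\omega-\omega'\|\le2\cdot2^{-pt}$. By Lemma~\ref{lem:embed}b), $A^{tL}(\xi-\xi')$ is bounded. Hence so are $A^k(\xi-\xi')$ and $x(k)-x'(k)$. Lemma~\ref{lem:dist} completes the proof. \hfill$\Box$

\subsection{When Full Cooperation Is Possible}
The drop from $\Cc$ to $\Cp$ needs both separate noises and an unknown bound. The case of a shared measurement below corresponds to the common plant of \cite{znf}.

\begin{proposition}\label{prop:coop}
Assume A1--A3. Suppose that either the design may depend on $W>0$, or all sensors receive the same measurement. Then uniformly bounded errors are achievable if $h<\Cc$, and only if $h\le\Cc$.
\end{proposition}
\begin{proof}
If $W$ is known, start every lag at $\Lambda(W)$, so that no lag ever changes. If the measurement is shared, all sensors compute the same lag. In both cases we need only enumerate lag vectors with equal entries. For these, the proof of Lemma~\ref{lem:shape} has no overwriting steps. The misfit estimate, which was the only use of the product property, is then unnecessary: take $D=1$ and any injection $\varphi$. The construction thus works with any class, and so for any $R\in(h,\Cc)$.

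For necessity, take noise-free runs with $x(0)$ a small fixed multiple of $\xi=\sum_tB^{-t}\mu_t$. Then \eqref{eq:decode} holds for some $e$. Hence $(\lfloor T/b\rfloor-e)\log|\cD|\le T\Cc$. Let $T\to\infty$ and then $b\to\infty$.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{The Binary Adder Channel}
For the BAC, \eqref{eq:noiseless} gives $\Cp=3/2$, while $\Cc=\log3$. Let two sensors measure a scalar plant with pole $\lambda$. A universal scheme exists if $1<|\lambda|<2\sqrt2$, and none exists if $|\lambda|>2\sqrt2$. For $2\sqrt2<|\lambda|<3$, every noise bound can be met by some design, but no design meets them all.

For $M$ binary users, the entropy of a sum of independent bits is largest when the bits are fair \cite{so}. Therefore
\[
\Cp=H\big(\mathrm{Bin}(M,\tfrac12)\big)=\tfrac12\log\tfrac{\pi eM}{2}+o(1).
\]
Since $\Cc=\log(M+1)$, a large network loses asymptotically half of the cooperative rate.

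\subsection{An Unbounded Loss}
Let two users have the alphabet $[1:K]$, with $K\ge2$. The output $Q$ is their common input if they agree, and an erasure otherwise. Then A3 holds and $\Cc=\log(K+1)$. For independent inputs, the Cauchy--Schwarz inequality gives
\[
\sum_q\sqrt{\Pr(Q=q)}\le1+\sum_s\sqrt{P^1(s)P^2(s)}\le2.
\]
By Jensen's inequality, $H(Q)\le2\log\sum_q\sqrt{\Pr(Q=q)}\le2$. Thus $\Cp\le2$ for every $K$.

\section{Conclusion}\label{sec:concl}
Under A1--A3, we have determined the entropy threshold for estimation by redundant sensors with separate noises of unknown bound. Such sensors cannot keep their channel inputs correlated at all noise levels. They can still coordinate well enough to achieve any rate of a cooperative zero-error code with product types. On noiseless MACs, a worst-case problem thereby acquires the ordinary sum capacity as its threshold.

Three questions remain open.
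\begin{itemize}
\item We have not decided the boundary case $h=\Cp$.
\item If some modes are hidden from some sensors, the bound $h\le\Cp$ still holds, but we do not know the exact condition.
\item Our construction is an existence proof and makes no attempt to keep $E(W)$ small. The best growth of $E(W)$ for $h$ near $\Cp$ is unknown.
\end{itemize}

\appendices
\section{Proof of Lemma~\ref{lem:edit}}\label{app:edit}
For each $u\in\cT^\eps$, fix a nearest word $\bar u\in\cT$. Its \emph{edit} lists the changed positions with their old and new letters. There are at most $2^{n\eta(\eps)}$ edits. Words with the same edit agree with one another on the edited positions, both before and after the change. On such words, $u\mapsto\bar u$ is injective and preserves both confusability and non-confusability. This proves \eqref{eq:alpha}, and also $\chi(\cT^\eps)\le2^{n\eta(\eps)}\chi(\cT)$.

Permutations within segments act transitively on $\cT$ and preserve confusability. Take $g$ independent random images of a largest code in $\cT$. They miss a given word with probability at most $\exp(-g\alpha(\cT)/|\cT|)$. For $g=\lfloor|\cT|\ln|\cT|/\alpha(\cT)\rfloor+1$, the expected number of missed words is less than one. So $\chi(\cT)\le g$, which proves \eqref{eq:chi}. \hfill$\Box$

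\section{Proof of Theorem~\ref{th:formula}}\label{app:formula}
Let $S_{1:n}$ be uniform on a code in a product class. Pass each letter independently through a channel attaining $\Upsilon(P_\theta)$ for its segment. The resulting cliques $K_{1:n}$ determine the codeword, since any two words in their product are confusable. The average law of the letters in segment $\theta$ is $P_\theta$. By concavity of mutual information in the input law,
\[
H(S_{1:n})=I(S_{1:n};K_{1:n})\le\sum_tI(S_t;K_t)\le\sum_\theta n_\theta\Upsilon(P_\theta).
\]
This proves the upper bound.

For the lower bound we use the entropy splitting theorem \cite{cklms}. It states that if $G$ is perfect, then for every $P$,
\[
\Upsilon(P)+\min I(S;\Gamma)=H(P),
\]
where $\Gamma$ ranges over random independent sets of $G$ containing $S$. Thus $\Upsilon(P)=\max H(S|\Gamma)$.

By continuity, it suffices to achieve $H(S|\Gamma)$ when $P$ is a rational product and the conditional law of $\Gamma$ is rational. For a suitably divisible $n$, fix a sequence $\Gamma_{1:n}$ whose type is the law of $\Gamma$. Take all words whose joint type with it is the law of $(S,\Gamma)$. They have type $P$, and there are $2^{nH(S|\Gamma)-o(n)}$ of them. Any two have distinct letters within some independent set $\Gamma_t$, so they are not confusable. Hence $\Cp\ge H(S|\Gamma)$.

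For a noiseless MAC, $G$ is a disjoint union of cliques, which is perfect. Every clique containing $S$ determines $f(S)$, and the fiber of $f(S)$ is such a clique. So $\Upsilon(P)=H(f(S))$.

For the additive MAC, $G$ is an interval graph, which is perfect. Each output $q$ determines the clique $\{s:|q-g(s)|\le\zeta\}$. Conversely, each clique has an output compatible with all its members, namely the midpoint of the range of $g$ on it. Data processing in both directions shows that $\Upsilon(P)$ equals the minimum in \eqref{eq:additive}. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}
The statement is unaffected by a change of coordinates, so let $A$ be in real Jordan form. Let $\lambda_\nu>1$ be the eigenvalue modulus belonging to coordinate $\nu$. Choose a rational $r>0$ with $2r<\min_\nu\log\lambda_\nu$ and $h+4dr<R$. Put
\[
m_\nu=\lfloor r^{-1}\log\lambda_\nu\rfloor+1,\qquad m=3d+\sum_\nu m_\nu.
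\]
Then $m_\nu\ge2$ and $mr<R$.

Write $B=A^b$, $\Omega=2^{rb}$ and $\Omega_0=\Omega/16$. For all large $b$ with $rb\in\mathbb Z$:
\begin{itemize}
\item $\Omega_0$ is an even integer and $\Omega_0^2\ge32\Omega+2$;
\item $\|B^{-1}\|\le1/(256\Omega^2)$;
\item row $\nu$ of $B$ has absolute sum at most $\Omega_0^{m_\nu}-2$.
\end{itemize}

For $\mu\ge2$, the grid graph on $[0:\Omega_0-1]^\mu$ has a Hamiltonian cycle, because $\Omega_0$ is even. Traverse it periodically at unit speed to get a 1-Lipschitz curve $c_\mu:\mathbb R\to[0,\Omega_0]^\mu$. Grid edges with no common vertex are at distance at least one. Hence
\begin{equation}\label{eq:snake}
\|c_\mu(t)-c_\mu(t')\|\ge1\quad\text{if }2\le|t-t'|\le\Omega_0^\mu-2.
\end{equation}
Define $\psi_1(x)=(c_{m_\nu}(x_\nu))_\nu$ and $\psi_2(x)=(c_2(16\Omega x_\nu))_\nu$. These maps have Lipschitz constants $l_1=1$ and $l_2=16\Omega$. For $e=1,2$, let
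\[
\Psi_e(\xi)=\sum_{j\ge0}\Omega^{-j}\psi_e(B^j\xi).
\]
Let $\Phi$ be the bounded map $(\Psi_1,\Psi_2,(\arctan\xi_\nu)_\nu)$, shifted and scaled into $[0,1)^m$.

Put $\Delta_j=\|B^j(\xi-\xi')\|$ for $j\ge0$, and $\Delta_{-1}=0$. Then $\Delta_{j-1}\le\Delta_j/(256\Omega^2)$. Summing the terms after and before $j$ as geometric series gives
\[
\Omega^j\big(\Psi_e(\xi)-\Psi_e(\xi')\big)=\psi_e(B^j\xi)-\psi_e(B^j\xi')+\varrho,
\]
where
\begin{equation}\label{eq:rem}
\|\varrho\|\le\tfrac18+2l_e\Omega\Delta_{j-1}.
\end{equation}
Together with $\Delta_0\le\Omega^{-j}\Delta_j$, this proves a).

For b), assume $\xi\ne\xi'$, and let $j_0$ be the first index with $\Delta_{j_0}\ge1/(8\Omega)$. We claim that $\|\Phi(\xi)-\Phi(\xi')\|\ge c\,\Omega^{-j_0}$ for some $c=c(K_1)>0$. There are three cases.
\begin{itemize}
\item If $j_0=0$, the arctangent coordinates give the claim.
\item If $j_0\ge1$ and $\Delta_{j_0}\le2$, take $e=2$. Since $16\Omega\Delta_{j_0}\in[2,32\Omega]$, \eqref{eq:snake} shows that the main term at $j_0$ has norm at least one. By \eqref{eq:rem}, $\|\varrho\|\le3/8$.
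\item If $j_0\ge1$ and $\Delta_{j_0}>2$, take $e=1$. Since $\Delta_{j_0-1}<1/(8\Omega)$, the row bound lets us apply \eqref{eq:snake} to a coordinate attaining $\Delta_{j_0}$. Again the main term has norm at least one and $\|\varrho\|\le3/8$.
\end{itemize}
Under the hypothesis of b), the claim bounds $j-j_0$ from above in terms of $K_1$. Also $\Delta_{j_0}\le\max\{2K_1,\|B\|\}$. Since $\Delta_j\le\Delta_{j_0}\|B\|^{\max\{j-j_0,0\}}$, part b) follows. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{znf} G. Zafzouf, G. N. Nair, and F. Farokhi, ``Uniformly bounded state estimation over multiple access channels,'' arXiv:2002.03294, 2020.
\bibitem{ahlswede} R. Ahlswede, ``Multi-way communication channels,'' in \emph{Proc. 2nd Int. Symp. Inf. Theory}, 1971.
\bibitem{liao} H. Liao, ``Multiple access channels,'' Ph.D. dissertation, Univ. of Hawaii, 1972.
\bibitem{shannon} C. E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol. 2, no. 3, 1956.
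\bibitem{ms} A. S. Matveev and A. V. Savkin, ``Shannon zero error capacity in the problems of state estimation and stabilization via noisy communication channels,'' \emph{Int. J. Control}, vol. 80, no. 2, 2007.
\bibitem{nair} G. N. Nair, ``A nonstochastic information theory for communication and state estimation,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 6, 2013.
\bibitem{redundancy} ``Sensor redundancy expands the regulation region over a Gaussian feedback MAC,'' arXiv:2612.48239.
\bibitem{bl} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 45, no. 7, 2000.
\bibitem{ln} D. Liberzon and D. Ne\v si\'c, ``Input-to-state stabilization of linear systems with quantized state measurements,'' \emph{IEEE Trans. Autom. Control}, vol. 52, no. 5, 2007.
\bibitem{saffar} H. Ebrahimzadeh Saffar, M. Badiei Khuzani, and P. Mitran, ``Time-asynchronous Gaussian multiple access relay channel with correlated sources,'' arXiv:1408.1750, 2014.
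\bibitem{yemini} M. Yemini, A. Somekh-Baruch, and A. Leshem, ``On the multiple access channel with asynchronous cognition,'' arXiv:1503.08413, 2015.
\bibitem{ck} I. Csisz\'ar and J. K\"orner, ``On the capacity of the arbitrarily varying channel for maximum probability of error,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 57, 1981.
\bibitem{marton} K. Marton, ``On the Shannon capacity of probabilistic graphs,'' \emph{J. Combin. Theory Ser. B}, vol. 57, 1993.
\bibitem{gkv} L. Gargano, J. K\"orner, and U. Vaccaro, ``Capacities: From information theory to extremal set theory,'' \emph{J. Combin. Theory Ser. A}, vol. 68, 1994.
\bibitem{simonyi} G. Simonyi, ``On Witsenhausen's zero-error rate for multiple sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 12, 2003.
\bibitem{wm} F. M. J. Willems and E. C. van der Meulen, ``The discrete memoryless multiple-access channel with cribbing encoders,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 3, 1985.
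\bibitem{sm} A. Sahai and S. Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 8, 2006.
\bibitem{hw} M. Herbster and M. K. Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, vol. 32, 1998.
\bibitem{tsuiki} H. Tsuiki, ``Real number computation through Gray code embedding,'' \emph{Theoret. Comput. Sci.}, vol. 284, 2002.
\bibitem{assouad} P. Assouad, ``Plongements lipschitziens dans $\mathbb R^n$,'' \emph{Bull. Soc. Math. France}, vol. 111, 1983.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\bibitem{so} L. A. Shepp and I. Olkin, ``Entropy of the sum of independent Bernoulli random variables and of the multinomial distribution,'' in \emph{Contributions to Probability}. Academic Press, 1981.
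\bibitem{cklms} I. Csisz\'ar, J. K\"orner, L. Lov\'asz, K. Marton, and G. Simonyi, ``Entropy splitting for antiblocking corners and perfect graphs,'' \emph{Combinatorica}, vol. 10, no. 1, 1990.
\end{thebibliography}

\end{document}
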